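# Low-Rank Matrix Estimation with a Change-Point: A Proof Without Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi, Wang and Zou (2024) bound the estimation, prediction and localization errors of nuclear norm penalized least squares in trace regression with one change-point. Their proof starts from slow rates and improves them repeatedly through coupled nonlinear recursions. We give a direct proof. A maximal inequality bounds the noise caused by a misplaced change-point by a fraction of the prediction error, up to the target accuracy. One application of restricted strong convexity then gives all four bounds, with the original constants or smaller ones. The design assumptions are those used in the original proof, and no preliminary consistency result is needed.

**Keywords:** Change-point localization, nuclear norm, oracle inequalities, trace regression, Ville's inequality

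## 1. Introduction

Trace regression is a common framework for multivariate regression, matrix sensing and other low-rank estimation problems. When the coefficient matrix jumps at an unknown value of a threshold variable, the model is

$$
y_i=\langle X_i,\Theta^\star\rangle+\langle X_i,\Delta^\star\rangle\mathbf 1\{t_i>\tau^\star\}+\epsilon_i,\qquad i=1,\dots,N. \tag{1}
$$

The covariates $X_i\in\mathbb R^{m_1\times m_2}$ and the thresholds $t_i\in[0,1]$ are fixed. The matrices $\Theta^\star$ and $\Delta^\star\ne0$ and the change-point $\tau^\star$ are unknown.

Shi, Wang and Zou (2024), henceforth SWZ, estimate the three unknowns jointly. Their main result, Theorem 7, says that the matrices are recovered at the rate available when $\tau^\star$ is known, and that the estimator of $\tau^\star$ is super-consistent.

The difficulty is that each of the two errors is bounded in terms of the other. SWZ first prove a basic inequality and a noise bound (their Lemmas 2 and 6). They then derive slow rates (Corollary 3 and Lemma 5) and two rules for improving given rates (Lemmas 18 and 19). Finally they iterate these rules. This requires four cases, a fixed-point analysis of two recursions, and a separate treatment of small Frobenius errors.

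### 1.1 Our contributions

We keep the basic inequality, change the noise bound, and remove the other stages. Two observations make this possible.

First, the noise bound of SWZ concerns a prescribed neighborhood of $\tau^\star$, so it can be used only after the estimator has been placed there. A bound that is linear in $|\tau-\tau^\star|$ beyond the target radius holds at all distances at once. It can be evaluated at the estimator immediately.

Second, once this noise has been absorbed, the localization error and the nuclear norm error grow at most linearly with the Frobenius error. The term that couples them is their product. It is therefore at most quadratic in the Frobenius error, and the curvature of the loss absorbs it.

The resulting theorem needs two of the five parameter inequalities of SWZ. It needs no a priori bound on the operator norm of the estimator, and its failure probability contains no sum over iterations. The proof in SWZ uses two design assumptions beyond their printed range. We state them in the form used, and Remark 6 gives the details.

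### 1.2 Related literature

The estimator and its iterative analysis go back to Lee, Seo and Shin (2016), who treat the Lasso. Lee, Liao, Seo and Shin (2018) obtain asymptotic rates for sparse quantile regression with a threshold. Kaul, Jandhyala and Fotopoulos (2019) analyze a two-step sparse estimator under random design. These results do not cover the matrix theorem, and we know of no proof of it other than that of SWZ.

Our tools are standard. Lemma 1 is Lemma 2 of SWZ, which follows Negahban and Wainwright (2011) and uses the subspace decomposition of Recht, Fazel and Parrilo (2010). Passing from the prediction error to the curvature condition through a cross term is also taken from Lee, Seo and Shin (2016) and SWZ.

Comparing a two-sided random walk with its drift is classical in change-point analysis (Hinkley, 1970). It is usually done with the inequality of Hájek and Rényi (1955), as in Bai (1997) and Chen and Stengos (2026). Lemma 2 is an exponential inequality of this kind. It is obtained by the method of Ville (1939), which Howard et al. (2020) develop systematically. Our contribution is to combine these tools so that the bounds close in one pass.

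### 1.3 Structure of the paper

Section 2 presents the estimator, the assumptions and the results, and Section 3 concludes. Appendix A proves the theorem from two lemmas, which are proved in Appendix B. Appendix C is a supplement on the constant in the probability bound.

### 1.4 Notations

We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and operator norms, and $\rho_k(\cdot)$ for the $k$-th largest singular value. Inner products are Euclidean. For $v\in\mathbb R^N$, put $\|v\|_N^2=\|v\|_2^2/(2N)$. Maxima and minima are denoted by $\vee$ and $\wedge$.

Our constants $\lambda$, $\kappa$, $\eta$, $b$ and $L$ are, in this order, the quantities $\lambda_N$, $\kappa(\mathfrak X)$, $\eta(N,m_1,m_2)$, $c\phi(\Delta^\star)$ and $C\|\Delta^\star\|_*$ of SWZ. All five are positive.

## 2. Matrix estimation with a change-point

### 2.1 Joint minimization scheme

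For $\Gamma=(\Theta^\top,\Delta^\top)^\top\in\mathbb R^{2m_1\times m_2}$, define $\mathfrak X(\Gamma;\tau)\in\mathbb R^N$ by

$$
[\mathfrak X(\Gamma;\tau)]_i=\langle X_i,\Theta\rangle+\langle X_i,\Delta\rangle\mathbf 1\{t_i>\tau\}.
$$

This map is linear in $\Gamma$, with adjoint $\mathfrak X^\star(\cdot;\tau)$. Model (1) reads $y=\mathfrak X(\Gamma^\star;\tau^\star)+\epsilon$. Given an interval $\mathbb T\subset[0,1]$ containing $\tau^\star$, the estimator is

$$
(\widehat\Gamma,\widehat\tau)\in\mathop{\arg\min}_{\Gamma,\ \tau\in\mathbb T}\ \big\{\|y-\mathfrak X(\Gamma;\tau)\|_N^2+\lambda\|\Gamma\|_*\big\}. \tag{2}
$$

With $\widehat M=\widehat\Gamma-\Gamma^\star$, the four errors of interest are

$$
F=\|\widehat M\|_F,\qquad G=\|\widehat M\|_*,\qquad
P=\|\mathfrak X(\widehat\Gamma;\widehat\tau)-\mathfrak X(\Gamma^\star;\tau^\star)\|_N^2,\qquad
d=|\widehat\tau-\tau^\star|.
$$

### 2.2 Theoretical analysis

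#### 2.2.1 Preview

Splitting the sample at $\tau$ instead of $\tau^\star$ changes the signal by

$$
w(\tau)=\mathfrak X(\Gamma^\star;\tau)-\mathfrak X(\Gamma^\star;\tau^\star).
$$

This vector enters the analysis through its size, its correlation with the noise, and its correlation with the matrix error:

$$
V(\tau)=\|w(\tau)\|_N^2,\qquad
\mathcal R(\tau)=\frac{\langle\epsilon,w(\tau)\rangle}{N},\qquad
\mathcal T(M;\tau)=-\frac{\langle\mathfrak X(M;\tau),w(\tau)\rangle}{N}.
$$

Expanding $P=\|\mathfrak X(\widehat M;\widehat\tau)+w(\widehat\tau)\|_N^2$ gives

$$
\|\mathfrak X(\widehat M;\widehat\tau)\|_N^2+V(\widehat\tau)=P+\mathcal T(\widehat M;\widehat\tau). \tag{3}
$$

The proof absorbs $\mathcal R$ into $P$, and then $\mathcal T$ into the left side of (3).

#### 2.2.2 Decomposable subspaces and the basic inequality

Fix an integer $1\le r\le m_1\wedge m_2$, and put

$$
A=\sum_{k>r}\rho_k(\Gamma^\star),\qquad D=\|\Delta^\star\|_F.
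$$

Let $P_{\mathbb U}$ and $P_{\mathbb V}$ project onto the spans of the first $r$ left and right singular vectors of $\Gamma^\star$. Define

$$
\Pi^\perp M=(I-P_{\mathbb U})M(I-P_{\mathbb V}),\qquad \Pi M=M-\Pi^\perp M.
$$

The map $\Pi$ is an orthogonal projection, and $\Pi M=P_{\mathbb U}M+(I-P_{\mathbb U})MP_{\mathbb V}$ has rank at most $2r$. Hence $\|\Pi M\|_*\le\sqrt{2r}\,\|M\|_F$.

Let $\mathcal E$ be the event that $\lambda\ge\sup_{\tau\in\mathbb T}2\|\mathfrak X^\star(\epsilon;\tau)\|_{\rm op}/N$.

**Lemma 1 (Basic inequality).** *On $\mathcal E$,*

$$
P+\frac\lambda2\|\Pi^\perp\widehat M\|_*\le\frac{3\lambda}2\|\Pi\widehat M\|_*+2\lambda A+\mathcal R(\widehat\tau). \tag{4}
$$

#### 2.2.3 Conditions on the design and the noise

Fix a tolerance $\delta\ge0$ and a set $\mathcal G$ in which $\widehat\Gamma$ takes its values. Let

$$
\mathcal C=\{M:\ \|\Pi^\perp M\|_*\le3\|\Pi M\|_*+4A+2D\}.
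$$

**Assumption 1 (Restricted strong convexity).** For $\tau\in\mathbb T$ and $M\in\mathcal C$ with $\|M\|_F\ge\delta$,
$$\|\mathfrak X(M;\tau)\|_N^2\ge\kappa\|M\|_F^2.$$

**Assumption 2 (Identifiability).** For $\tau\in\mathbb T$ with $|\tau-\tau^\star|>\eta$ and $\Gamma\in\mathcal G$ with $\Gamma-\Gamma^\star\in\mathcal C$,
$$\|\mathfrak X(\Gamma;\tau)-\mathfrak X(\Gamma^\star;\tau^\star)\|_N^2\ge b\,|\tau-\tau^\star|.$$

**Assumption 3 (Smoothness).** For $\tau\in\mathbb T$ and $M\in\mathcal C$ with $\|M\|_F\ge\delta$,
$$|\mathcal T(M;\tau)|\le L\,(|\tau-\tau^\star|\vee\eta)\,\|M\|_*.$$

**Assumption 4 (Sub-Gaussian noise).** The $\epsilon_i$ are independent and centered, with $\mathbb E\exp(\epsilon_i^2/K^2)\le e$.

**Lemma 2 (Noise bound at all scales).** *Under Assumption 4, for any $\beta,v>0$,*

$$
\mathbb P\big\{\mathcal R(\tau)>\beta\,(V(\tau)\vee v)\text{ for some }\tau\in\mathbb T\big\}\le2\exp\Big(-\frac{N\beta^2v}{8K^2}\Big).
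$$

As in SWZ, the size of the jump near $\tau^\star$ is measured by

$$
h_N(u)=\frac1{2uN}\sum_{i:\,|t_i-\tau^\star|\le u}\langle X_i,\Delta^\star\rangle^2 .
$$

The entry $w_i(\tau)$ is $\pm\langle X_i,\Delta^\star\rangle$ if $\tau\wedge\tau^\star<t_i\le\tau\vee\tau^\star$, and zero otherwise. Therefore

$$
V(\tau)\le u\,h_N(u)\qquad\text{whenever }u\ge|\tau-\tau^\star|. \tag{5}
$$

#### 2.2.4 Error rates with threshold effect

Define

$$
Q_0=A\vee\frac{16\lambda r}\kappa,\qquad Q=Q_0\vee\sqrt{2r}\,\delta,\qquad d_0=\frac{20\lambda Q}b,\qquad H=\max_{u\ge d_0\wedge1}h_N(u).
$$

The maximum is attained at some $u^\star\le1$, because $u\,h_N(u)$ is a right-continuous step function that is constant for $u\ge1$. If $H=0$, then $\mathcal R\equiv0$ and the exponentials below are read as zero.

**Theorem 3 (Recovery accuracy).** *Let Assumptions 1–4 hold, let $\mathbb P(\mathcal E)>1-\alpha_N$, and suppose that*

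$$
40LQ_0\le b,\qquad\eta\le d_0. \tag{6}
$$

*Then, with probability greater than*

$$
1-\alpha_N-2\exp\Big(-\frac{N\lambda^2D^2}{8K^2H}\Big)-2\exp\Big(-\frac{N\lambda bQ}{40K^2H}\Big),
$$

*we have*

$$
F^2\le\delta^2\vee\frac{6\lambda Q_0}\kappa,\qquad P+\frac\lambda2G\le6\lambda Q,\qquad d\le d_0. \tag{7}
$$

To recover the original formulation, we restate the last assumption of SWZ.

**Assumption 5 (Parameter inequalities).** With $\theta=1728L\lambda r/(b\kappa)$:

- (a) $120LA<b$;
- (b) $5\kappa D<16rb$;
- (c) $\theta<1$;
- (d) $\kappa D^2<320\,rb^2(1-\theta)^2$;
- (e) $\lambda LD^2<96\,b^2(1-\theta)^2$.

**Corollary 4 (Theorem 7 of SWZ).** *Let Assumptions 1–5 hold with $\eta\le d_0$, and let $\mathbb P(\mathcal E)>1-\alpha_N$. For a constant $c'>0$, with probability greater than*

$$
1-\alpha_N-2e\exp\Big(-\frac{c'N\lambda^2D^2}{K^2h_N(u^\star)}\Big), \tag{8}
$$

*the following bounds hold:*

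$$
\begin{aligned}
F^2&\le\delta^2\vee\frac{8\lambda A}\kappa\vee\frac{128\lambda^2r}{\kappa^2},&
G&\le12\sqrt{2r}\,\delta\vee12A\vee\frac{192\lambda r}\kappa,\\
P&\le6\lambda\sqrt{2r}\,\delta\vee6\lambda A\vee\frac{96\lambda^2r}\kappa,\qquad&
d&\le\frac{20\lambda\sqrt{2r}\,\delta}b\vee\frac{20\lambda A}b\vee\frac{320\lambda^2r}{b\kappa}.
\end{aligned}
$$

In SWZ the exponential in (8) is summed over radii $c_\tau^{(1)},\dots,c_\tau^{(m^\star)}$, one for each iteration. Corollary 4 is their statement with $m^\star=1$ and $c_\tau^{(1)}=u^\star$.

**Remark 5 (The constant $c'$).** Condition (b) appears to be missing a square. Case III of the proof in SWZ requires $100\lambda^2D^2/b^2<320\lambda^2r/(b\kappa)$, that is, $5\kappa D^2<16rb$. Under that condition our proof gives $c'=1/8$. Under (b) as printed it gives $c'=(1\wedge D^{-1})/8$. Appendix C shows that $c'$ can be taken absolute under the printed conditions as well.

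**Remark 6 (The range of the assumptions).** In three places we follow the proof of SWZ rather than their wording.

1. Their Assumption 2 takes $\mathcal G$ to be a Schatten ball and is printed for $\|\Gamma-\Gamma^\star\|_F\ge\delta$. Their Lemma 19 applies it to $\widehat\Gamma$, which presumes $\widehat\Gamma\in\mathcal G$. Part II of their proof of Theorem 7 uses it when $F\le\delta$.
2. Their Assumption 3 is printed for $|\tau-\tau^\star|>\eta$. Their Lemma 18 bounds $\mathcal T(\widehat M;\widehat\tau)$ by $Lc_\tau c_\Gamma$ whenever $d\le c_\tau$ and $G\le c_\Gamma$, including when $d\le\eta$. Our version asks for this only at radii $c_\tau\ge\eta$.
3. The term $\eta$ appears in their Lemma 19 but is dropped in Theorem 7, which presumes $\eta\le d_0$. In Theorem 3 this can always be arranged by increasing $\delta$.

For multivariate regression, their Propositions 22 and 23 state the two assumptions without the restrictions in items 1 and 2.

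Some such reading is unavoidable. Take $m_1=m_2=1$, $X_i=1$ and $t_i=i/N$. If $\eta=1$, the printed Assumption 2 holds for every $b$. If $\eta=1/N$, it holds with $b=\kappa\delta^2/2$ for all large $\delta$. Either way, Assumption 5 holds and $d_0\to0$ as $b\to\infty$, with the law of the data unchanged. Yet the criterion (2) is a step function of $\tau$, so it cannot locate $\tau^\star$ to arbitrary precision. The literal statement survives such examples only because a large $m^\star$ makes its probability bound negative.

## 3. Conclusion

The recovery theorem of SWZ follows from the basic inequality, one maximal inequality and one use of the curvature condition. The only property of the estimator that we use is that its objective value in (2) is at most that of $(\Gamma^\star,\tau^\star)$. The same bounds therefore hold for any estimator with this property, including the minimizer constrained to a Schatten ball that contains $\Gamma^\star$.

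## Appendix A. Key results

### Proof of Theorem 3

**Step 1: the noise.** By (5), we have $V(\tau)\le H$ and $V(\tau)\le H(|\tau-\tau^\star|\vee d_0)$ for all $\tau\in\mathbb T$. Apply Lemma 2 with $(\beta,v)=(\lambda D/H,\ H)$ and with $(\beta,v)=(b/(10H),\ Hd_0)$. The values of $\beta^2v$ are $\lambda^2D^2/H$ and $\lambda bQ/(5H)$. So, with the probability stated in the theorem, $\mathcal E$ holds and

$$
\mathcal R(\widehat\tau)\le\lambda D,\qquad \mathcal R(\widehat\tau)\le\frac b{10}(d\vee d_0).
$$

The first inequality and (4) give $\widehat M\in\mathcal C$. If $d>d_0$, then $d>\eta$ and Assumption 2 gives $bd\le P$. Thus, in all cases,

$$
b\,(d\vee d_0)\le W:=P\vee20\lambda Q. \tag{9}
$$

The second inequality now gives

$$
\mathcal R(\widehat\tau)\le W/10. \tag{10}
$$

**Step 2: reduction to the Frobenius error.** Put $U=Q\vee\sqrt{2r}\,F$, so that $A\le U$ and $\|\Pi\widehat M\|_*\le U$. Add $\frac\lambda2\|\Pi\widehat M\|_*$ to both sides of (4) and use (10):

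$$
P+\frac\lambda2G\le4\lambda U+\frac{P\vee20\lambda U}{10}.
$$

This rules out $P>20\lambda U$. Consequently,

$$
W\le20\lambda U,\qquad P+\frac\lambda2G\le6\lambda U. \tag{11}
$$

**Step 3: the Frobenius error.** If $F\le\delta$, then $U=Q$, and (7) follows from (9) and (11).

Suppose that $F>\delta$. Then $U^2=Q_0^2\vee2rF^2$, and Assumptions 1 and 3 apply to $\widehat M$. By (6), (9) and (11),

$$
L(d\vee\eta)\le\frac{LW}b\le\frac U{Q_0}\cdot\frac\lambda2 .
$$

Using (3), then $U\ge Q_0$ and (11), we obtain

$$
\kappa F^2\le P+\mathcal T(\widehat M;\widehat\tau)\le\frac U{Q_0}\Big(P+\frac\lambda2G\Big)\le\frac{6\lambda U^2}{Q_0}=6\lambda Q_0\vee\frac{12\lambda r}{Q_0}F^2 .
$$

Since $Q_0\ge16\lambda r/\kappa$, the last term is at most $\frac34\kappa F^2$, which is less than $\kappa F^2$. Hence $F^2\le6\lambda Q_0/\kappa$.

It follows that $2rF^2\le\frac34Q_0^2$, so again $U=Q$. The other two bounds in (7) follow from (9) and (11). ∎

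### Proof of Corollary 4

Conditions (a) and (c) give $108LQ_0<b$, so Theorem 3 applies. Substituting the definitions of $Q_0$, $Q$ and $d_0$ in (7) gives the four bounds, the first with $6$ and $96$ in place of $8$ and $128$.

Condition (b) gives $bQ\ge16\lambda rb/\kappa>5\lambda D$. Since $H=h_N(u^\star)$ and $4<2e$, the probability in Theorem 3 is at least (8) with $c'=(1\wedge D^{-1})/8$. If $5\kappa D^2<16rb$, then $bQ>5\lambda D^2$, and $c'=1/8$ works. ∎

## Appendix B. Technical details

### Proof of Lemma 1

Compare the objective in (2) at $(\widehat\Gamma,\widehat\tau)$ and at $(\Gamma^\star,\tau^\star)$, and expand the square:

$$
P\le\frac1N\langle\epsilon,\mathfrak X(\widehat M;\widehat\tau)\rangle+\mathcal R(\widehat\tau)+\lambda\big(\|\Gamma^\star\|_*-\|\widehat\Gamma\|_*\big).
$$

On $\mathcal E$, duality of the nuclear and operator norms bounds the first term by

$$
\frac\lambda2\|\widehat M\|_*\le\frac\lambda2\big(\|\Pi\widehat M\|_*+\|\Pi^\perp\widehat M\|_*\big).
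$$

The matrix $\Pi\Gamma^\star$ is the rank-$r$ truncation of $\Gamma^\star$. Its row and column spaces are orthogonal to those of $\Pi^\perp\widehat M$, so the nuclear norms of these two matrices add. Therefore

$$
\begin{aligned}
\|\widehat\Gamma\|_*&\ge\|\Pi\Gamma^\star+\Pi^\perp\widehat M\|_*-\|\Pi^\perp\Gamma^\star\|_*-\|\Pi\widehat M\|_*\\
&=\|\Gamma^\star\|_*-2A+\|\Pi^\perp\widehat M\|_*-\|\Pi\widehat M\|_* .
\end{aligned}
$$

Substituting both bounds gives (4). ∎

### Proof of Lemma 2

We first recall why $\mathbb Ee^{s\epsilon_i}\le e^{K^2s^2}$ for all real $s$ (Vershynin, 2018, Section 2.5). By scaling, take $K=1$. For $|s|\le1$, the inequality $e^x\le x+e^{x^2}$ and Jensen's inequality give $\mathbb Ee^{s\epsilon_i}\le\mathbb Ee^{s^2\epsilon_i^2}\le e^{s^2}$. For $|s|>1$, the inequality $s\epsilon_i\le(s^2+\epsilon_i^2)/2$ gives $\mathbb Ee^{s\epsilon_i}\le e^{(s^2+1)/2}\le e^{s^2}$.

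Now set $s=\beta/(4K^2)$ and

$$
Z(\tau)=\exp\{sN\mathcal R(\tau)-2K^2s^2NV(\tau)\}=\prod_{i=1}^N\exp\{s\,w_i(\tau)\epsilon_i-K^2s^2w_i(\tau)^2\}.
$$

As $\tau$ moves away from $\tau^\star$ in one direction, this product acquires independent factors of mean at most one, in a deterministic order. Its finitely many successive values form a nonnegative supermartingale starting at one. Ville's inequality states that such a process reaches a level $z>0$ with probability at most $1/z$.

If $\mathcal R(\tau)>\beta(V(\tau)\vee v)$, then

$$
\log Z(\tau)>N(s\beta-2K^2s^2)(V(\tau)\vee v)\ge\frac{N\beta^2v}{8K^2}.
$$

Adding the probabilities for the two directions proves the lemma. ∎

## Appendix C. An absolute constant under the printed Assumption 5

We prove the last claim of Remark 5. Nothing in Appendices A and B depends on it.

Put $Q'=b/(20L)$ and $x=N\lambda^2D^2/(76800K^2H)$. Conditions (c) and (e) give $\lambda D^2<1920\,bQ'$, so $N\lambda bQ'/(40K^2H)\ge x$. We show that (7) fails with probability less than $\alpha_N+6e^{-x}$. Since $1\wedge6e^{-x}\le\sqrt6\,e^{-x/2}$, this gives (8) with $c'=1/153600$.

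If $Q\ge Q'$, Theorem 3 already gives the claim. Otherwise, run its proof with the larger tolerance $Q'/\sqrt{2r}$, which preserves the hypotheses and does not increase $H$. Outside an event of probability less than $\alpha_N+4e^{-x}$, the event $\mathcal E$ holds and

$$
\mathcal R(\widehat\tau)\le\lambda D,\qquad G\le12Q'=\frac{3b}{5L}.
$$

As before, $\widehat M\in\mathcal C$ and (9) holds for the original $Q$. It suffices to prove (10) for the original $Q$, because Steps 2 and 3 then apply. This is immediate if $D\le2Q$, so let $D>2Q$.

First, Assumption 3 extends to every $M$, with $5L/3$ in place of $L$. Indeed, by homogeneity it holds on the whole cone $\{\|\Pi^\perp M\|_*\le3\|\Pi M\|_*\}$. If $M$ lies outside this cone, then $3\|\Pi M\|_*<\|\Pi^\perp M\|_*\le\|M\|_*$. Choose $B=\Pi B$ with $\|B\|_*=\frac23\|M\|_*$. Both $M+B$ and $M-B$ lie in the cone, and averaging their bounds proves the extension. By (3) and (9),

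$$
V(\widehat\tau)\le P+\tfrac53L(d\vee d_0)G\le2W .
$$

Second, the matrix $M=(\Delta^{\star\top},0)^\top$ has $\|M\|_F=D>\delta$. It belongs to $\mathcal C$ because

$$
\|\Pi^\perp M\|_*\le\|\Delta^\star(I-P_{\mathbb V})\|_*\le\|\Gamma^\star(I-P_{\mathbb V})\|_*=A .
$$

Assumption 1 therefore gives $\kappa D^2\le h_N(1)\le H$.

Finally, apply Lemma 2 with $(\beta,v)=(1/20,\ 40\lambda Q)$. Since $V(\widehat\tau)\vee v\le2W$, it gives (10). Its exponent satisfies

$$
\frac{N\lambda Q}{80K^2}\ge\frac{N\lambda^2}{5\kappa K^2}\ge\frac{N\lambda^2D^2}{5K^2H}\ge x,
$$

so the additional failure probability is at most $2e^{-x}$. ∎
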